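# The Optimal Cost of Counting Cycles with Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Graph Neural Networks (GNNs) have been designed to count cycles cheaply. Their analyses describe one architecture at a time and do not say how cheap a future architecture could be. We answer this question for *Tuple GNNs*, the deterministic equivariant networks that attach features and messages to node tuples. Such a network may have any order, depth, width and update functions. It may choose adaptively which tuples to keep, and it pays only for those. For every $k\ge3$, we prove that the optimal cost of counting $k$-cycles in graphs with $N$ nodes and maximum degree $d$ is $\Theta(Nd^{\lceil k/2\rceil})$, provided $N\ge d^{\lceil k/2\rceil-1}$. The lower bound is unconditional, and a simple network attains it. The same method gives the optimal cost of every subgraph count in terms of $N$, and of every induced subgraph count in terms of the input size. It also determines exactly which substructures can be counted at linear cost and which at subquadratic cost. Finally, on a graph class closed under subgraphs, cycles of every length can be counted at almost linear cost if and only if the class is nowhere dense.

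## 1 Introduction

Graph Neural Networks (GNNs) are a standard tool for learning on molecules and networks. Many targets in these domains depend on small substructures, above all on rings. Message Passing Neural Networks (MPNNs) run in linear time but cannot count cycles of any length. Higher-order GNNs can, but they process all node tuples of a given length, which is too expensive on large graphs.

A line of work looks for models between the two. Huang et al. (2023) introduced I²-GNNs, which count cycles of length up to 6 at cost $O(Nd^5)$ on graphs with $N$ nodes and degree $d$. Zhou et al. (2023) reduced this to $O(Nd^4)$. Longer cycles have been handled by listing them (Paolino et al., 2024), and there can be of order $Nd^{k-1}$ cycles of length $k$. All these models save work by keeping a sparse set of tuples that depends on the input.

The known impossibility results do not tell us how far such savings can go. They mostly concern a fixed architecture (Zhang et al., 2024), or they bound the *order* of a network, that is, the length of its tuples (Neuen, 2024; Lanzinger & Barceló, 2024). A network of high order can still be cheap if it keeps few tuples. Morris et al. (2024, Challenge II.5) list a formal trade-off between expressive power and cost among the open problems of the field.

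**Main contributions.** We establish this trade-off for substructure counting. We define Tuple GNNs, which include the architectures above and allow adaptive sparsity. Below, $m$ is the number of nodes plus the number of edges.

- We prove a lower bound that applies to all Tuple GNNs at once and needs no complexity assumption (Theorem 3.1).
- We show that counting $k$-cycles or $k$-paths costs $\Theta(Nd^{\lceil k/2\rceil})$ for every $k\ge 3$, at both graph and node level (Theorem 4.1). For 6-cycles the optimum is $\Theta(Nd^3)$.
- We find the optimal cost of every subgraph count in terms of $N$, and of every induced subgraph count in terms of $m$ (Theorem 4.2).
- We characterize the counts that have linear cost and those that have subquadratic cost (Theorem 4.3). In particular, at cost $o(m^{3/2})$ no Tuple GNN counts more substructures than an MPNN.
- We characterize the subgraph-closed classes on which all cycles can be counted at almost linear cost (Theorem 4.4).

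**Table 1.** Optimal costs. Every entry without an $\Omega$ is tight up to a constant factor. Here $w$ is the largest treewidth of a quotient of the $k$-cycle.

| Target | $N$ nodes, degree $d$ | Size $m$ | $N$ nodes |
|---|---|---|---|
| 3- and 4-cycles | $Nd^2$ | $m^{3/2}$ | $N^3$ |
| 5- and 6-cycles | $Nd^3$ | $m^{5/3}$ | $N^3$ |
| 7-cycles | $Nd^4$ | $m^{7/4}$ | $N^3$ |
| $k$-cycles, $k\ge8$ | $Nd^{\lceil k/2\rceil}$ | $\Omega(m^2)$ | $N^{w+1}$ |
| Connected induced pattern on $k$ nodes | $Nd^{k-1}$ | $m^{k/2}$ | $N^k$ |

## 2 Preliminaries

Graphs $G=(V,E)$ are finite, simple and undirected. The *size* of $G$ is $|V|+|E|$. A $k$-path and a $k$-cycle $C_k$ have $k$ edges and no repeated nodes. We write $C(H,G)$ and $C_{\rm ind}(H,G)$ for the numbers of subgraphs and induced subgraphs of $G$ isomorphic to $H$. As in Huang et al. (2023), the node-level count at $i$ is the number of cycles through $i$, or of paths starting at $i$. Patterns are fixed, and hidden constants may depend on them.

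Let $\hom(F,G)$ be the number of homomorphisms from $F$ to $G$.

**Definition 2.1 (Motif parameter).** A *motif parameter* is a finite sum $\mu=\sum_F a_F\hom(F,\cdot)$ over pairwise non-isomorphic graphs, with all $a_F\neq0$. These graphs form the *support* of $\mu$.

A *quotient* of $H$ is obtained by partitioning $V(H)$ into independent sets and merging each set into one vertex. We use three standard facts (Lovász, 2012; Curticapean et al., 2017).

- **(F1)** The functions $\hom(F,\cdot)$ are linearly independent.
- **(F2)** $C(H,\cdot)$ is a motif parameter whose support is exactly the set of quotients of $H$.
- **(F3)** If $H$ has $k$ vertices, then $C_{\rm ind}(H,\cdot)$ is a motif parameter. Its support contains $K_k$ and has no graph on more than $k$ vertices.

An *induced minor* is obtained by deleting vertices and contracting edges. The *$r$-subdivision* of a graph replaces each edge by a path with $r$ inner nodes.

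## 3 Counting cost of Tuple GNNs

### 3.1 Tuple GNNs

Let $\mathbf t$ and $\mathbf s$ be tuples of nodes. The type $\mathrm{tp}_G(\mathbf t)$ records the length of $\mathbf t$ and which of its entries are equal or adjacent. The pattern $\mathrm{eq}(\mathbf t,\mathbf s)$ records the length of $\mathbf s$ and the pairs $(i,j)$ with $t_i=s_j$.

**Definition 3.1 (Tuple GNN).** A Tuple GNN of order $\rho$ keeps a real vector for every tuple of length $0,1,\dots,\rho$. It starts from $h^{(0)}=0$ and applies finitely many layers

$$
h^{(\ell+1)}_{\mathbf t}=U_\ell\Big(\mathrm{tp}_G(\mathbf t),\ \big\{\!\!\big\{\big(\mathrm{eq}(\mathbf t,\mathbf s),h^{(\ell)}_{\mathbf s}\big): h^{(\ell)}_{\mathbf s}\ne0\big\}\!\!\big\}\Big),\tag{1}
$$

where the $U_\ell$ are arbitrary functions and the double braces denote a multiset. The graph-level output is the final vector of the empty tuple. The output at node $i$ is the final vector of $(i)$. A tuple is *active* in a layer if its vector is nonzero. The *cost* on $G$ is the largest number of active tuples in a single layer.

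This accounting favors the network. Finding the active tuples, reading the multiset and evaluating $U_\ell$ are all free, as are depth, width and precision. Equation (1) also lets the network choose its next active tuples from the features it has computed.

**Remark 3.1.** An architecture whose features and messages are indexed by tuples fits this definition if each message is stored on the tuple of nodes it involves. For example:

- An MPNN uses nodes and edges.
- An I²-GNN uses tuples consisting of a root, a neighbor of the root, and an edge of the ego-network.
- A PPGN (Maron et al., 2019) uses all triples.
- A network on cycles or cliques of bounded size uses their orderings.

In each case the cost is at most a constant times the number of features and messages in a layer. Precomputed structural features must themselves be produced by layers and paid for.

**Definition 3.2 (Counting cost).** The *cost of counting* $\mu$ on a finite class of graphs is the least $K$ with the following property. For any two graphs in the class with different values of $\mu$, some Tuple GNN has cost at most $K$ on both and gives them different outputs. The node-level cost is defined in the same way for pairs $(i,G)$.

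The network may thus be tailored to the pair of graphs. Our lower bounds hold even with this freedom. Our upper bounds do not use it: each is attained by one network that outputs the exact count. That network has constant order and width, and constant depth except in Theorem 4.4.

**Remark 3.2.** Two mechanisms lie outside the model. The first is symmetry breaking, such as random node identifiers. Excluding it is necessary: with unique identifiers, one readout over the edges determines the graph, so an arbitrary $U_\ell$ counts everything at linear cost. The second is coarsening, in which a cluster of unbounded size becomes a single new node.

### 3.2 A lower bound for all Tuple GNNs

Two vertex sets of a graph $F$ *touch* if they intersect or are joined by an edge. A *bramble* $\mathcal B$ is a nonempty family of nonempty, connected, pairwise touching vertex sets. We always take it in a component of $F$ that has an edge. A *cover* of $\mathcal B$ is a vertex set that meets every member.

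**Definition 3.3 (Code).** A *code* on $F$ is a subgroup $\Gamma$ of a product $\prod_{u\in V(F)}A_u$ of finite abelian groups. Let $\Gamma_S$ be its projection to the coordinates in $S$. With maxima over vertices $u$ and ordered adjacent pairs $(u,v)$, put

$$
N_\Gamma=\max|\Gamma_u|,\qquad d_\Gamma=\max\frac{|\Gamma_{uv}|}{|\Gamma_u|},\qquad m_\Gamma=\max\big(N_\Gamma,\max|\Gamma_{uv}|\big),
$$

$$
K(\mathcal B,\Gamma)=\min\{|\Gamma_S| : S\text{ is a cover of }\mathcal B\}.
$$

**Theorem 3.1.** *For every motif parameter $\mu$ there is a constant $C\ge1$ such that the following holds. Let $\mathcal B$ be a bramble and $\Gamma$ a code on a graph $F$ in the support of $\mu$. Then there are graphs $G,G'$ with at most $CN_\Gamma$ nodes, degree at most $Cd_\Gamma$ and size at most $Cm_\Gamma$ such that:*

1. *$\mu(G)\ne\mu(G')$.*
2. *Every Tuple GNN whose cost on both graphs is less than $K(\mathcal B,\Gamma)$ gives them the same output.*
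3. *If no single vertex covers $\mathcal B$, there is a bijection $V(G)\to V(G')$ that preserves the node outputs of all these networks.*

The proof is in Appendix A. The nodes of both graphs lie over the vertices of $F$, and the graphs differ by one parity twist, as in Cai et al. (1992). The code acts on both graphs by automorphisms. A network that activates one tuple lying over a set $S$ must therefore activate at least $|\Gamma_S|$ tuples. So a cheap network never activates a tuple over a cover, and the twist can always be moved to a member of the bramble that the tuple misses.

Cycles carry a code in which a step along an edge reveals at most one new symbol, while any cover reveals the whole codeword. We build it from a Vandermonde matrix in Appendix B.

**Proposition 3.1.** *Let $k\ge3$ and $a=\lceil k/2\rceil$. For every prime $q\ge k$ and every $n\ge1$, the cycle $C_k$ has a bramble and a code with*

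$$N_\Gamma=nq^{a-1},\qquad d_\Gamma\le q,\qquad m_\Gamma\le nq^a,\qquad K(\mathcal B,\Gamma)=nq^{2a-1}.$$

*No single vertex covers this bramble.*

## 4 Half-Path GNNs and optimal costs

In Proposition 3.1 we have $K=N_\Gamma\, q^{a}$, which is about the number of paths of half the cycle length. We now describe a network that needs no more than these paths. It is an equivariant form of the "counting in halves" method of Björklund et al. (2009).

Let $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$, and let $I(P)$ be the set of inner nodes of a path $P$. A **Half-Path GNN** activates all $a$-paths and $b$-paths and then passes messages three times. First, each $b$-path reports to the subsets of its inner nodes:

$$
g_{i,j,W}=\#\{b\text{-paths }R\text{ from }i\text{ to }j : W\subseteq I(R)\}.\tag{2}
$$

Second, each $a$-path $P$ from $i$ to $j$ reads its own subsets. Third, each node pools the paths that start at it:

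$$
h_P=\sum_{W\subseteq I(P)}(-1)^{|W|}g_{i,j,W},\qquad h_i=\frac12\sum_{P\text{ starts at }i}h_P.\tag{3}
$$

The alternating sum removes the pairs of halves that collide, so $h_i$ is the number of $k$-cycles through $i$. Our main theorem states that no Tuple GNN is cheaper by more than a constant factor.

**Theorem 4.1 (Cycles and paths).** *Fix $k\ge3$. Let $d$ be sufficiently large and $N\ge d^{\lceil k/2\rceil-1}$. On graphs with at most $N$ nodes and degree at most $d$, the cost of counting $k$-cycles is*

$$\Theta\big(Nd^{\lceil k/2\rceil}\big),$$

*at both graph and node level. The same holds for $k$-paths.*

With hashing, a Half-Path GNN also runs in time $O(Nd^{\lceil k/2\rceil})$, including the enumeration of the paths. We next turn to arbitrary substructures.

**Theorem 4.2 (All patterns).**

1. *Let $w\ge1$ be the largest treewidth in the support of a motif parameter $\mu$. On graphs with at most $N$ nodes, the cost of counting $\mu$ is $\Theta(N^{w+1})$.*
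2. *Let $H$ have $k\ge2$ vertices. The cost of counting induced copies of $H$ is $\Theta(N^k)$ on graphs with at most $N$ nodes, and $\Theta(m^{k/2})$ on graphs of size at most $m$.*
3. *If this $H$ is connected, the cost is $\Theta(Nd^{k-1})$ on graphs with at most $N$ nodes and degree at most $d$, for sufficiently large $d\le N$.*

Without a degree bound, the natural measure of scalability is the input size. Two small graphs play a role here. The *boat* consists of three internally disjoint 3-paths with common ends. The *goggles* are obtained from a triangle by replacing each of two edges with a pair of 2-paths.

**Theorem 4.3 (Linear and subquadratic cost).** *Let $\mu$ be a motif parameter, and consider graphs of size at most $m$.*

1. *If the support of $\mu$ consists of forests, the cost of counting $\mu$ is $O(m)$. Otherwise it is $\Omega(m^{3/2})$.*
2. *If no graph in the support has $K_4$, the boat or the goggles as an induced minor, the cost is $O(m^{2-\varepsilon})$ for some $\varepsilon>0$. Otherwise it is $\Omega(m^2)$.*
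3. *The cost of counting $k$-cycles is $\Theta(m^{2-1/\lceil k/2\rceil})$ for $3\le k\le7$, and $\Omega(m^2)$ for $k\ge8$.*

MPNNs already compute homomorphism counts of forests. Part 1 therefore shows that any gain in counting power over MPNNs raises the worst-case cost from $m$ to at least $m^{3/2}$.

Linear-time cycle counting thus depends on a restriction of the inputs, and we can say which restrictions work. A class closed under subgraphs is *nowhere dense* if, for each $r\ge0$, it omits the $r$-subdivision of some complete graph. Graphs of bounded degree and planar graphs are examples.

**Theorem 4.4 (Sparse classes).** *Let $\mathcal C$ be closed under subgraphs, and consider its graphs with at most $N$ nodes.*

1. *If $\mathcal C$ is nowhere dense, every motif parameter can be computed at cost $N^{1+o(1)}$ with $O(\log N)$ layers.*
2. *Otherwise, for every $c$ there is a $k$ such that counting $k$-cycles costs $\Omega(N^c)$.*

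Bounded average degree is not enough. The proof shows that 6-cycles cost $\Omega(N^{3/2})$ even on 2-degenerate graphs. Appendices B–E contain the proofs of these four theorems.

## 5 Related Works

**GNNs that count cycles.** Arvind et al. (2020) determine the cycles counted by 2-FWL. Neuen (2024) and Lanzinger & Barceló (2024) show that the Weisfeiler–Leman dimension of a count is the largest treewidth in its support. Zhang et al. (2024) give similar characterizations for subgraph and local GNNs. These results concern order or a fixed architecture. Theorem 4.2(1) turns the treewidth criterion into a cost bound for networks of any order. The exponents in Theorems 4.1 and 4.3 are not determined by treewidth, as the first three rows of Table 1 show.

**Symmetric computation.** Lower bounds from orbit sizes go back to Blass et al. (1999) and Anderson & Dawar (2017). Dawar et al. (2025) relate the size of symmetric circuits for homomorphism polynomials to treewidth. Circuit size counts every gate, whether or not a given input uses it, so it does not capture savings from sparsity. Bhattacharyya (2026) studies the number of parameters of symmetric networks. Tahmasebi et al. (2020) give information-theoretic and conditional lower bounds for substructure counting.

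**Subgraph algorithms.** Fan et al. (2023) derive conditional lower bounds from clique embeddings, which are a special case of our codes. Codes define polymatroids, and the associated graph widths are compared by Lanzinger et al. (2026). Fan et al. (2024) prove lower bounds for semiring circuits without subtraction.

Bringmann & Gorbachev (2025) classify the colored patterns that can be listed in subquadratic time, under fine-grained hypotheses. The three obstructions in Theorem 4.3 are theirs. Several of those hypotheses have since been refuted (see Bringmann & Gorbachev, 2026), while our bounds for GNNs need none. Conditional counterparts of Theorem 4.4(2) and of the 6-cycle bound on degenerate graphs appear in Dvořák et al. (2013) and Bera et al. (2020).

**Techniques we build on.** We use the graphs of Cai et al. (1992) in the form given by Roberson (2022). We move the twist as in Dawar & Richerby (2007), and isolate one term of a motif parameter by graph products as in Curticapean et al. (2017). The new step is to combine these tools with a code, which makes every informative tuple expensive while keeping the graph sparse.

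Our upper bounds adapt known algorithmic ideas to equivariant networks. They are counting in halves, degree splitting (Alon et al., 1997), encodings (Bringmann & Gorbachev, 2025), and fraternal augmentation (Nešetřil & Ossona de Mendez, 2008).

## 6 Conclusion

We determined the cost of counting cycles of every length with deterministic tuple-based GNNs, in terms of the number of nodes and the degree. We also located the exact boundaries of linear and subquadratic cost, and the subgraph-closed classes on which almost linear cost suffices. The results concern worst-case inputs, and we report no experiments. We have not determined the exponent of $m$ for every non-induced pattern. It also remains open whether coarsening can beat these bounds.

## Appendix A: The general lower bound

We construct the two graphs, show that their counts differ, and then show that cheap networks cannot separate them.

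### A.1 Construction

Let $E(u)$ be the set of edges of $F$ at $u$. For $c\in\mathbb F_2^{V(F)}$, the graph $Y_c$ has nodes

$$
(u,x,\alpha)\quad\text{with}\quad u\in V(F),\quad x\in\Gamma_u,\quad \alpha\in\mathbb F_2^{E(u)},\quad \sum_{e}\alpha_e=c_u .
$$

Nodes $(u,x,\alpha)$ and $(v,y,\beta)$ are adjacent when $uv\in E(F)$, $(x,y)\in\Gamma_{uv}$ and $\alpha_{uv}=\beta_{uv}$. We write $Y_0$ when $c=0$, and $Y_v$ when $c$ is the indicator of a vertex $v$. Fix a vertex $w$ in a member of $\mathcal B$.

The symbol $\times$ denotes the categorical product, in which two pairs are adjacent if both coordinates are adjacent.

**Lemma A.1.** *There is a finite set of graphs $\mathcal X$, depending only on $\mu$, such that $\mu(Y_0\times X)\ne\mu(Y_w\times X)$ for some $X\in\mathcal X$.*

*Proof.* Let $B$ be the graph on the pairs $(u,x)$ with the same adjacency rule, omitting the condition on $\alpha$. Every homomorphism $F\to Y_c$ projects to a homomorphism $\psi:F\to B$. The lifts of a given $\psi$ are the solutions of a linear system over $\mathbb F_2$. Its matrix does not depend on $c$, and it is homogeneous for $c=0$. Hence $\psi$ has at least as many lifts to $Y_0$ as to $Y_w$.

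The map $\psi(u)=(u,0)$ lifts to $Y_0$. It has no lift to $Y_w$, because adding all parity constraints counts every edge twice and gives $0=1$. So $\hom(F,Y_0)>\hom(F,Y_w)$.

By (F1), there is a finite set $\mathcal X$ on which the functions $\hom(F',\cdot)$, for $F'$ in the support, remain independent. Homomorphism counts multiply over products, so

$$
\mu(Y_0\times X)-\mu(Y_w\times X)=\sum_{F'}a_{F'}\big(\hom(F',Y_0)-\hom(F',Y_w)\big)\hom(F',X).
$$

The coefficient of $\hom(F,X)$ is nonzero. The sum is therefore nonzero for some $X\in\mathcal X$. ∎

Fix this $X$ and an integer $r\ge0$. Let $G_c$ be the $r$-subdivision of $Y_c\times X$, with subdividing nodes named by their edge and position. Theorem 3.1 uses $r=0$, and Appendix E uses general $r$.

An original node whose first coordinate is $u$ has *footprint* $\{u\}$. A subdividing node has footprint $\{u,v\}$ if the ends of its edge have footprints $\{u\}$ and $\{v\}$. The footprint of a tuple is the union of the footprints of its entries. The construction has three properties.

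**(P1)** The nodes whose footprints avoid $v$, and the edges among them, are the same in $G_0$ and $G_v$.

**(P2)** For a path $R$ from $v'$ to $v$ in $F$, there is a footprint-preserving isomorphism $G_{v'}\to G_v$ that fixes every node whose footprint avoids $R$. To obtain it, flip $\alpha_e$ in all nodes over both ends of $e$, for each edge $e$ of $R$. This preserves adjacency and changes parities only at the ends of $R$.

**(P3)** Each $\gamma\in\Gamma$ gives an automorphism of $G_c$ by sending $x$ to $x+\gamma_u$ in every node over $u$. It fixes a tuple with footprint $S$ exactly when $\gamma$ vanishes on $S$. The orbit of that tuple therefore has size $|\Gamma_S|$.

### A.2 Cheap networks do not see the twist

Call $S\subseteq V(F)$ *safe* if it is not a cover. For a safe $S$, let $T(S)$ be the union of the members of $\mathcal B$ that are disjoint from $S$. This set is nonempty, connected and disjoint from $S$. Any two sets $T(S)$ and $T(S')$ touch.

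**Lemma A.2.** *Suppose a Tuple GNN has cost less than $K(\mathcal B,\Gamma)$ on $G_0$ and on $G_w$. Let $\mathbf t$ be a tuple of $G_0$ with safe footprint $S$, and let $v\in T(S)$. Then $h^{(\ell)}_{\mathbf t}(G_0)=h^{(\ell)}_{\mathbf t}(G_v)$ for all $\ell$.*

*Proof.* By (1), isomorphisms preserve features. By (P2), the cost bound therefore holds on $G_v$ for every $v$ in the component of $w$. By (P3), a tuple whose footprint is a cover is never active in any of these graphs or in $G_0$.

We use induction on $\ell$, for all $\mathbf t$ and $v$ at once. The case $\ell=0$ is trivial. By (P1), $\mathbf t$ has the same type in $G_0$ and $G_v$. It remains to compare the multisets in (1), to which only tuples with safe footprints contribute.

Fix a safe $S'$. The set $T(S')$ touches the connected set $T(S)$. So there is a path $R$ from some $v'\in T(S')$ to $v$ with $R\setminus\{v'\}\subseteq T(S)$. Let $\varphi:G_{v'}\to G_v$ be the isomorphism from (P2).

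By (P1), $G_0$ and $G_{v'}$ have the same tuples with footprint $S'$. Hence $\mathbf s\mapsto\varphi(\mathbf s)$ is a bijection between the tuples with footprint $S'$ in $G_0$ and those in $G_v$. The induction hypothesis gives

$$
h^{(\ell)}_{\mathbf s}(G_0)=h^{(\ell)}_{\mathbf s}(G_{v'})=h^{(\ell)}_{\varphi(\mathbf s)}(G_v).
$$

Let $y$ be an entry of $\mathbf s$. If its footprint avoids $R$, then $\varphi(y)=y$. Otherwise its footprint meets $R\setminus\{v'\}\subseteq T(S)$, because $v'\notin S'$. In that case neither $y$ nor $\varphi(y)$ occurs in $\mathbf t$. Thus $\mathrm{eq}(\mathbf t,\mathbf s)=\mathrm{eq}(\mathbf t,\varphi(\mathbf s))$.

Taking the union over all safe $S'$ shows that the two multisets agree. ∎

### A.3 Proof of Theorem 3.1

Take $r=0$, $G=G_0$ and $G'=G_w$. The coordinate $\alpha$ and the factor $X$ contribute bounded factors. Each $x\in\Gamma_u$ has exactly $|\Gamma_{uv}|/|\Gamma_u|$ partners in $\Gamma_v$. The bounds on nodes, degree and size follow.

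Part 1 is Lemma A.1. Part 2 is Lemma A.2 for the empty tuple, since $w\in T(\emptyset)$.

For part 3, choose $v_u\in T(\{u\})$ for each $u$. The nodes over $u$ are the same in $G_0$ and $G_{v_u}$. Map them to $G_w$ by an isomorphism from (P2). These maps combine into a bijection that does not depend on the network, and Lemma A.2 shows that it preserves outputs. ∎

### A.4 Induced minors

**Lemma A.3.** *A bramble and a code on an induced minor $F'$ of $F$ give a bramble and a code on $F$ with the same $N_\Gamma$, $m_\Gamma$ and $K$. If no vertex is deleted in forming $F'$, then $d_\Gamma$ is also unchanged.*

*Proof.* Let $W_u\subseteq V(F)$ be the connected set contracted to $u\in V(F')$. Give every vertex of $W_u$ a copy of the coordinate of $u$, and give deleted vertices the trivial group. An edge of $F$ lies inside one $W_u$, or lies over an edge of $F'$, or has a deleted end. This gives the claims on $N_\Gamma$, $m_\Gamma$ and $d_\Gamma$.

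Replace each bramble member $Z$ by $\bigcup_{u\in Z}W_u$. A set $S$ covers the new bramble exactly when $\{u:S\cap W_u\ne\emptyset\}$ covers the old one. The projections of the two codes to these two sets have the same size. ∎

## Appendix B: Cost of counting cycles and paths

### B.1 Proof of Proposition 3.1

By Lemma A.3, it suffices to treat the odd cycle with vertex set $\mathbb Z_{2a-1}$, since $C_{2a}$ contracts to it. For $0\le i\le 2a-2$, let

$$e_i=(1,i,i^2,\dots,i^{a-2})\in\mathbb F_q^{a-1}.$$

Any $a-1$ of these vectors are independent, by the Vandermonde determinant. Define

$$
\Lambda=\big\{(x_i)_{i\in\mathbb Z_{2a-1}} : x_i\in\mathbb F_q^{a-1},\ \ x_{i+1}-x_i\in\mathbb F_q\,e_i\text{ for all }i\big\}.
$$

An element of $\Lambda$ is given by $x_0$ and by scalars $\lambda_i$ with $\sum_i\lambda_ie_i=0$. Hence $|\Lambda|=q^{a-1}q^{a}=q^{2a-1}$.

Let $\Gamma$ consist of the words $((z,x_i))_i$ with $z\in\mathbb Z_n$ and $x\in\Lambda$. Constant words lie in $\Lambda$, so $|\Gamma_i|=nq^{a-1}$. Also $|\Gamma_{i,i+1}|\le nq^a$.

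Let $\mathcal B$ consist of all arcs of $a-1$ consecutive vertices. Two arcs that do not touch would need $2a$ vertices, so $\mathcal B$ is a bramble. Every single vertex misses some arc.

Let $S$ be a cover. Cyclically consecutive elements of $S$ are at most $a-1$ edges apart. Suppose $x\in\Lambda$ vanishes on $S$. Along each such stretch, $\sum\lambda_ie_i=0$ is a relation with at most $a-1$ terms. All $\lambda_i$ therefore vanish, and $x=0$. So the projection to $S$ is injective, and $|\Gamma_S|=nq^{2a-1}$. ∎

### B.2 Tables

We describe networks by operations on *tables*, which are functions $V^j\to\mathbb R$. The size of a table is its number of nonzero entries. A constant number of tables can be stored in separate channels, at a cost of at most their total size.

In (1), the pattern $\mathrm{eq}(\mathbf t,\mathbf s)$ identifies each tuple $\mathbf s$ made of entries of $\mathbf t$. A layer can therefore compute any function of $\mathrm{tp}_G(\mathbf t)$ and of the stored values on these tuples. This includes products of tables and threshold tests. A layer can also sum a table over all tuples that have a prescribed equality pattern with $\mathbf t$. This includes summing out a coordinate.

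### B.3 Proof of Theorem 4.1

**Upper bound.** Whether a tuple is a path is determined by its type. There are $O(Nd^a)$ paths of length $a$ or $b$. Store $g_{i,j,W}$ on the tuples that list $i$, $j$ and an ordering of $W$. Each $b$-path contributes to $O(1)$ such tuples, so (2) and (3) have cost $O(Nd^a)$.

For an $a$-path $P$ from $i$ to $j$, let $R$ range over the $b$-paths from $i$ to $j$. Then

$$
h_P=\sum_R\ \sum_{W\subseteq I(P)\cap I(R)}(-1)^{|W|}=\#\{R: I(P)\cap I(R)=\emptyset\}.
$$

Each $k$-cycle through $i$ gives exactly two such pairs $(P,R)$, one per direction. So $h_i$ is the node-level count, and $\frac1k\sum_ih_i$ is the graph-level count.

For paths, let $g'_{j,W}$ count the $b$-paths that start at $j$ and contain $W$ among their other nodes. For an $a$-path $P$ ending at $j$, the sum $\sum_{W\subseteq V(P)\setminus\{j\}}(-1)^{|W|}g'_{j,W}$ counts the extensions of $P$ to a $k$-path. Summing over all $P$ that start at $i$ gives the node-level count. Half the total over $i$ is the graph-level count.

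**Lower bound.** The cycle $C_k$ is a quotient of itself and of the $k$-path, so it lies in both supports by (F2). Let $C$ be the constant of Theorem 3.1. For large $d$, Bertrand's postulate gives a prime $q\ge k$ with $d/(4C)\le q\le d/C$. Put $n=\lfloor N/(Cq^{a-1})\rfloor$. Then $n\geq1$, because $Cq^{a-1}\le d^{a-1}\le N$.

Theorem 3.1 and Proposition 3.1 give two graphs with at most $N$ nodes, degree at most $d$ and different counts. Separating them costs at least $nq^{2a-1}=\Omega(Nd^a)$.

The graph-level count is a fixed multiple of the sum of the node-level counts. So the bijection in Theorem 3.1(3) matches some two nodes with different counts, and the same bound holds at node level. ∎

## Appendix C: Proof of Theorem 4.2

**Part 1.** Dynamic programming over a tree decomposition computes $\hom(F,\cdot)$ by multiplying tables of arity at most $w+1$ and summing out coordinates. This costs $O(N^{w+1})$.

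Conversely, a graph $F$ of treewidth $w$ has a bramble all of whose covers have at least $w+1$ vertices (Seymour & Thomas, 1993). The code $\Gamma=\mathbb Z_q^{V(F)}$ has $N_\Gamma=q$ and $K\ge q^{w+1}$. Apply Theorem 3.1 with $q=\lfloor N/C\rfloor$.

**Lower bounds in parts 2 and 3.** By (F3) we may take $F=K_k$, with the bramble of singletons. Use the code of all words $((z,x_u))_u$ with $z\in\mathbb Z_n$ and $x\in\mathbb Z_q^k$. It has

$$N_\Gamma=nq,\qquad d_\Gamma=q,\qquad m_\Gamma=nq^2,\qquad K=nq^k.$$

Taking $n=1$ gives $\Omega(N^k)$ and $\Omega(m^{k/2})$. Taking $q=\lfloor d/C\rfloor$ and $n=\lfloor N/(Cq)\rfloor$ gives $\Omega(Nd^{k-1})$.

**Upper bounds in parts 2 and 3.** Activate the $k$-tuples that induce $H$, and count them. There are at most $N^k$ of them, and $O(Nd^{k-1})$ if $H$ is connected.

For the bound in $m$, homomorphism counts multiply over components. By (F3), it is enough to compute $\hom(F,G)$ for connected $F$ with $2\le j\le k$ vertices. Choose vertex-disjoint edges and odd cycles in $F$ whose union $W$ has as many vertices as possible. If $A$ is the adjacency matrix of $G$, then

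$$\hom(C_\ell,G)=\operatorname{tr}A^\ell\le(\operatorname{tr}A^2)^{\ell/2}\le(2m)^{\ell/2}.$$

So the table of homomorphisms from $F[W]$ has size at most $(2m)^{j/2}$.

Let $u\notin W$. By maximality, $u$ has no neighbor outside $W$ and none on a chosen odd cycle. Nor is it adjacent to both ends of a chosen edge. Hence $\deg u\le j/2$, and the table of homomorphisms from the star at $u$ has size at most $(2m)^{j/2}$. Sum out $u$ from this table and multiply the result into the table on $W$. Do this for every $u\notin W$, and then sum all entries. ∎

## Appendix D: Cost in terms of the input size

### D.1 Lower bounds in Theorem 4.3

Proposition 3.1 with $n=1$ has $m_\Gamma\le q^a$ and $K=q^{2a-1}$. By Lemma A.3 and Theorem 3.1, the cost is $\Omega(m^{2-1/\lceil k/2\rceil})$ whenever a graph in the support has $C_k$ as an induced minor. Every graph other than a forest has $C_3$ as an induced minor. This proves the lower bound in part 1, and in part 3 for $k\le7$.

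For part 2, it suffices to give each obstruction a bramble and a code with $m_\Gamma\le q^2$ and $K=q^4$. Suppose $Z_1,\dots,Z_j$ form a bramble and each edge meets at most $\lambda$ of them. This is a *clique embedding* (Fan et al., 2023). For $x\in\mathbb Z_q^j$, give vertex $u$ the symbol $(x_i)_{i:u\in Z_i}$. The resulting code has $m_\Gamma\le q^\lambda$ and $K=q^j$.

**$K_4$.** The four singletons give $j=4$ and $\lambda=2$.

**Goggles.** Let the triangle be $abc$. Replace $ab$ by the paths $au_ib$ and $bc$ by the paths $bv_ic$, for $i=1,2$. The sets $\{a\}$, $\{c\}$, $\{b,u_1,v_1\}$ and $\{b,u_2,v_2\}$ give $j=4$ and $\lambda=2$.

**Boat.** Here we use an additive code, in the spirit of the 3XOR reduction of Joglekar & Ré (2018). Let the three paths be $s\,a_i\,b_i\,t$. For $x\in\mathbb Z_q^2$ put $L_1(x)=x_1$, $L_2(x)=x_2$ and $L_3(x)=x_1+x_2$. For $x,y\in\mathbb Z_q^2$, give $s,a_i,b_i,t$ the symbols $x,L_i(x),L_i(y),y$. Then $m_\Gamma=q^2$.

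The sets $\{s,a_i,a_{i'}\}$ and $\{t,b_i,b_{i'}\}$ with $i\ne i'$ form a bramble, because any two 2-subsets of $\{1,2,3\}$ intersect. A cover contains $s$ or two of the $a_i$, so it determines $x$. It likewise determines $y$. Hence $K=q^4$.

Finally, $K_4$ is a quotient of $C_k$ for every $k\ge8$. Doubling a perfect matching of $K_4$ gives an Euler tour of length 8. Doubling the three edges at one vertex gives one of length 9. Going back and forth along an edge adds 2. This proves the remaining lower bound in part 3. ∎

**Remark D.1.** Let $F$ be connected, with at least one edge and with submodular width $\mathrm{subw}(F)<2$. Bringmann & Gorbachev (2025, Theorem D.1) show that the supremum of $j/\lambda$ over clique embeddings equals $\mathrm{subw}(F)$. If $F$ is in the support of $\mu$, the cost is therefore $\Omega(m^c)$ for every $c<\mathrm{subw}(F)$. This matches the exponent of their counting algorithm. We do not prove here that their algorithm can be written as a Tuple GNN.

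### D.2 Atoms

A *clique separator* is a clique, possibly empty, whose removal leaves a disconnected graph. Split $F$ repeatedly along clique separators, keeping the separator on both sides. The resulting *atoms* are induced subgraphs without clique separators.

A *thin theta* consists of at least three internally disjoint paths of length at least 2 between two poles, where at most two of the paths are longer than 2. The next lemma is due to Bringmann & Gorbachev (2025). We include a proof for completeness.

**Lemma D.1.** *An atom $A$ with no $K_4$, boat or goggles as an induced minor is a vertex, an edge, a cycle or a thin theta.*

*Proof.* If $A$ has at least three vertices, it is 2-connected. By Tutte (1966), it is assembled from a tree of pieces glued along virtual edges. Each piece is a minor of $A$, and is a cycle, a bond of at least three parallel edges, or a 3-connected graph. No two cycles and no two bonds are adjacent in the tree.

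A 3-connected piece would give a $K_4$ minor, and a complete minor is an induced minor. So there is no such piece. The two vertices of a bond separate $A$. They are therefore non-adjacent, and all edges of the bond are virtual.

If there is no bond, $A$ is a cycle. If there is one bond, $A$ consists of at least three paths of length at least 2 between two poles. Three paths of length at least 3 would give the boat, so $A$ is a thin theta.

If there are more bonds, some cycle piece $Z$ has two virtual edges $e$ and $f$. Behind every virtual edge $uv$ of $Z$ lie at least two components of $A-\{u,v\}$, each adjacent to both $u$ and $v$. For each of $e$ and $f$, keep two such components and contract each to a vertex. For every other virtual edge, keep one component and contract it into an end. Delete the remaining components. Contracting all but one of the edges of $Z$ other than $e,f$ gives the goggles, a contradiction. ∎

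### D.3 Upper bounds in Theorem 4.3

An *encoding* of $F$ consists of a constant number of tree decompositions of $F$, with a $0/1$ table $f_B$ for each bag $B$, such that for all $x:V(F)\to V$,

$$
\sum_{\text{decompositions}}\ \prod_{B}f_B(x|_B)=\mathbf 1[x\text{ is a homomorphism}].
$$

Given an encoding, a network computes $\hom(F,G)$ by repeatedly summing a leaf table onto its intersection with the parent bag and multiplying the result into the parent table. No table grows in this process.

Suppose $F$ is glued from two graphs along a clique. Every tree decomposition of either side has a bag containing that clique. Joining each pair of decompositions at these bags gives an encoding of $F$. It therefore suffices to encode the atoms with small tables. Vertices and edges need size $O(m)$, which completes part 1.

For the other atoms, the network first computes the degrees and the size $m$ of its input. It divides the possible degrees into a constant number of ranges. A *case* prescribes a range for each vertex of the atom. For each case we choose one tree decomposition. The table of a bag lists the homomorphisms from the subgraph induced by the bag that respect the prescribed ranges. This is an encoding, and one layer computes its tables.

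**Cycles.** Let the vertices be $0,\dots,\ell-1$, and put $a=\lceil\ell/2\rceil$ and $\Delta=m^{1/a}$. Call a node *heavy* if its degree exceeds $\Delta$, and *light* otherwise. There are at most $2m/\Delta$ heavy nodes.

If some vertex is prescribed to be heavy, say vertex $0$, use the bags $\{0,i,i+1\}$. Their tables have size at most $4m^2/\Delta$. If all vertices are light, use the two halves of the cycle as bags. Their tables have size at most $2m\Delta^{a-1}$. Both bounds are $O(m^{2-1/a})$.

**Thin thetas.** Let the atom have $j$ vertices and poles $s,t$. Let $P$ and $Q$ be two of its paths such that all the others have length 2. Use the degree thresholds $m^{\delta_i}$ with $\delta_i=(2j)^{i-j-2}$ for $0\le i\le j+1$.

In each case, one of the $j+1$ ranges $(m^{\delta_i},m^{\delta_{i+1}}]$ is prescribed to no vertex. Put $\Delta=m^{\delta_i}$ for that range. Every vertex is then *light*, with degree at most $\Delta$, or *heavy*, with degree above $\Delta^{2j}$.

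Call a vertex set a *block* if it is an edge, or the closed neighborhood $N[L]$ of a connected set $L$ of light vertices. The table of a block has size at most $2m\Delta^j\le 2m^{5/4}$. Adding one heavy vertex multiplies the bound $2m\Delta^j$ by at most $2m/\Delta^{2j}$, which gives at most $4m^{2-j\delta_0}$. So it suffices to find a decomposition in which each bag is a block plus at most one heavy vertex.

If a pole is heavy, deleting it leaves a tree. Use the edges of that tree as bags, and add the pole to each.

Otherwise, let $L_s$ and $L_t$ be the components of the light subgraph that contain $s$ and $t$. They may coincide. Let $p,p'$ be the first and last heavy vertices of $P$, going from $s$ to $t$. Define $q,q'$ on $Q$ in the same way. Take two adjacent bags

$$N[L_s]\cup\{p'\}\qquad\text{and}\qquad N[L_t]\cup\{q\},$$

omitting any undefined vertex. These bags contain all edges, except possibly those between $p$ and $p'$ on $P$ and between $q$ and $q'$ on $Q$. They contain no inner vertex of these two stretches.

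The first bag contains $p$ and $p'$. Form a path of bags $\{p\}\cup e$, where $e$ runs along $P$ from $p$ to $p'$, and attach its last bag to the first main bag. Treat $Q$ in the same way at the second main bag, which contains $q$ and $q'$. This is the required decomposition. Together with Lemma D.1, it completes part 2.

**Cycles of length at most 7.** Let $F$ be a quotient of $C_k$ with $k\le7$. We claim that each atom $A$ of $F$ is a vertex, an edge or a cycle. The bound for cycle atoms then completes part 3.

The boat and the goggles have nine edges each. By Lemma D.1, any other atom with at most seven edges is a thin theta or has a $K_4$ minor. It is then $K_{2,3}$, $K_4$, or one of these with a subdivided edge.

The image of $C_k$ is a closed walk through all edges of $F$. So adding at most $7-|E(A)|$ edges of $F$ to $A$, with repetition allowed, makes all degrees even. The two subdivided graphs already have seven edges and have vertices of odd degree. The graph $K_4$ has four such vertices, which one edge cannot repair. The two odd vertices of $K_{2,3}$ are non-adjacent in $F$, since $A$ is induced. All four graphs are therefore excluded. ∎

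## Appendix E: Proof of Theorem 4.4

### E.1 Classes that are not nowhere dense

For some $r$, the class contains the $r$-subdivision of every graph. Let $j\ge3$ be odd and put $k=\binom j2$. An Euler tour shows that $K_j$ is a quotient of $C_k$.

Apply Appendix A with $\mu=C(C_k,\cdot)$, $F=K_j$, the bramble of singletons, $\Gamma=\mathbb Z_q^{j}$, and this value of $r$. The graphs $G_0$ and $G_w$ lie in $\mathcal C$ and have $O(q^2)$ nodes. By Lemma A.1, they have different numbers of cycles of length $k(r+1)$. By Lemma A.2, separating them costs at least $q^j=\Omega(N^{j/2})$. Since $j$ can be arbitrarily large, part 2 follows.

The choice $j=3$, $r=1$ gives the bound $\Omega(N^{3/2})$ for 6-cycles on 2-degenerate graphs.

### E.2 Nowhere dense classes

Let $\nabla_r(D)$ be the largest ratio of edges to vertices in a minor of $D$ whose branch sets have radius at most $r$. Let $D\bullet K_c$ be obtained by replacing each node of $D$ by a $c$-clique and each edge by a complete bipartite graph. Call a family of graphs on at most $N$ nodes *sparse* if $\nabla_r\le N^{o(1)}$ for each fixed $r$. We use two results of Nešetřil & Ossona de Mendez (2008; 2012):

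- Nowhere dense classes are sparse.
- For each $r$, $\nabla_r(D\bullet K_c)$ is bounded by a polynomial in $c$ and $\nabla_r(D)$.

**Lemma E.1.** *Suppose a network holds the adjacency table of a graph $D$ on $V$ from a sparse family. Suppose it also holds a constant number of tables $f_i$ of bounded arity, each nonzero only on tuples whose entries form a clique of $D$. For fixed $j$ and fixed sets of variables $A_i$, it can compute*

$$\sum_{x\in V^j}\prod_if_i(x|_{A_i})$$

*at cost $N^{1+o(1)}$ with $O(\log N)$ layers.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial. A variable that occurs in no table contributes a factor $|V|$, so we assume there is none.

Peel $D$ in rounds. Each round removes all remaining nodes whose remaining degree is at most twice the current average. At least half of the nodes leave in each round, so this takes $O(\log N)$ layers. Let $\tau(y)$ be the round in which $y$ leaves. Call a neighbor $z$ of $y$ an *upper neighbor* if $\tau(z)\ge\tau(y)$. Every node has at most $\Delta=\lfloor4\nabla_0(D)\rfloor\le N^{o(1)}$ upper neighbors. A clique consists of one node and some of its upper neighbors, so each $f_i$ has size at most $N^{1+o(1)}$.

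Call two variables *linked* if they occur in a common table. Split the sum according to the outcome ($<$, $=$ or $>$) of comparing $\tau(x_u)$ with $\tau(x_v)$, for all linked pairs $u,v$. Absorb each condition into a table that contains both variables. Discard the combinations of outcomes that no assignment of integers satisfies.

Each remaining combination has a variable $u$ such that $\tau(x_u)\le\tau(x_v)$ for all $v$ linked to $u$. Multiply the tables that contain $u$. In a nonzero entry of the product, every coordinate is $x_u$ or an upper neighbor of $x_u$. The product therefore has size at most $N(\Delta+1)^j$. Sum out $x_u$.

Let $D'$ be obtained from $D$ by joining any two upper neighbors of a common node. The network computes its adjacency table at cost $O(N(\Delta+1)^2)$. All remaining tables are supported on cliques of $D'$.

It remains to check that the graphs $D'$ form a sparse family. In $D\bullet K_{\Delta+1}$, represent each node $z$ by one copy of $z$, together with one copy of every $y$ that has $z$ as an upper neighbor. Each node is needed at most $\Delta+1$ times, so these sets can be chosen disjoint. They have radius at most 1 and exhibit $D'$ as a minor. Hence

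$$\nabla_r(D')\le\nabla_{3r+1}(D\bullet K_{\Delta+1})\le N^{o(1)}.$$

Apply the induction hypothesis, with $D'$ in place of $D$, to each of the constantly many sums. ∎

Take $D=G$ and one adjacency table for each edge of $F$. Lemma E.1 then computes $\hom(F,G)$. Part 1 of Theorem 4.4 follows by taking linear combinations. ∎
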